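# Multi-task Quantile Regression and Covariance Estimation without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction from a regularized covariance matrix is usually justified by assuming that the true eigenvalues stay away from zero. We study when this assumption can be dropped, for Gaussian data and for transnormal data with known transformations. We first prove an oracle inequality for covariance estimation under Kullback–Leibler loss, with leading constant one and no condition on the true or candidate matrices beyond positive definiteness. The estimator is read off from a solution of the complex Monge–Ampère equation. We then show that every covariance model described polynomially by $d$ parameters can be estimated in an affine invariant loss at the rate $d/n$, up to logarithmic factors, uniformly over all condition numbers. The sample size may be far below the dimension. Finally, for $p_0$ predictors, $q_0\le p_0/3$ responses and a correlation matrix with $s$ nonzero entries per row, the minimax risk of multi-task quantile regression is $\min\{1,\ p_0/n,\ s^2p_0/(nq_0)\}$ up to a squared logarithm. Thus sparsity alone is useless for one response, but suffices when the responses are numerous.

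**Key Words:** Aggregation; Complex Monge–Ampère equation; Condition number; Minimax rate; Quantile regression; Semialgebraic model; Sparse covariance matrix.

## 1 Introduction

Suppose that $p_0$ predictors $z$ and $q_0$ responses $y$ become jointly normal after monotone marginal transformations, with covariance matrix $\Sigma$ of order $p=p_0+q_0$. Fan, Xue & Zou (2016) observed that all conditional quantiles are then explicit functions of $\Sigma$ and the transformations. They proposed to regularize $\Sigma$ rather than the regression coefficients, and to plug the estimate into that formula. Their theory assumes that

$$\varepsilon_0\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le1/\varepsilon_0. \tag{1}$$

Conditions of this kind are standard in covariance regularization (Bickel & Levina 2008a,b), including the minimax theory for likelihood-based losses (Cai & Zhou 2012). Restricted versions appear in copula regression (Cai & Zhang 2018, Zhao 2026). Yet (1) excludes nearly collinear variables, which are common in spectra, time series and spatial data. Two questions arise even when the transformations are known. Does the structure of $\Sigma$ make prediction possible by itself? If so, can the prediction be made by plugging in a single estimated matrix?

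Three lines of work avoid (1). The first exploits special structure, such as the sparse nodewise regressions of a graphical model (Misra et al. 2020, Kelner et al. 2020) or the geodesic convexity of Kronecker models (Franks et al. 2021). Sparse covariance matrices have neither property. For a connected sparsity pattern the likelihood is unbounded whenever $n<p$ (Drton et al. 2019), and the likelihood theory of Zwiernik et al. (2017) requires $n$ to exceed a multiple of $p$.

The second line estimates densities in total variation or Hellinger distance (Baraud et al. 2017, Ashtiani et al. 2020, Devroye et al. 2020). Those bounds are informative only when $n$ exceeds the total number of parameters.

The third uses progressive mixtures, whose Kullback–Leibler risk is at most the coding redundancy divided by $n$ (Barron 1987, Yang & Barron 1999, Catoni 2004). Their output is a mixture density rather than a covariance matrix. The distinction matters in high dimensions, where the attainable divergence is $o(p)$ but much larger than one. A mixture within that divergence of the truth may put almost all its weight on arbitrary components, so the bound says nothing about its conditional quantiles.

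This paper answers both questions. Theorem 1 shows that a single normal distribution attains the Yang–Barron bound, with constant one, up to an additive term $\log(15np)/(2n)$. Theorem 2 gives one bound, free of the condition number, for all polynomially parametrized covariance models. Theorem 3 determines the minimax rate of multi-task quantile regression under sparsity alone, and shows that a large number of tasks can replace (1). To our knowledge, no previous result gives any of the three conclusions. Kim (2026) removes eigenvalue lower bounds from a different multi-task regression problem.

The main tool is Yau's (1978) solution of the Calabi conjecture. Our use of it was suggested by Guth's (2010) proof of the endpoint multilinear Kakeya inequality, in which an algebraic hypersurface is large at prescribed points but meets every line a limited number of times. The proof of Theorem 2 also uses a tangent space argument in the spirit of the joints problem (Guth & Katz 2010), and recursive preconditioning as in Kamath et al. (2019). The results concern what is statistically possible. We do not give efficient algorithms, and we do not treat unknown transformations.

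Section 2 describes the models and the estimator, and Section 3 states the theorems. Appendix A lists the results quoted from the literature, and Appendix B contains the proofs.

## 2 Plug-in quantile regression: model and method

### 2.1 The plug-in rule and two losses

Because the transformations are known, we apply them and work on the normal scale. We observe independent $x_1,\dots,x_n\sim N_p(0,\Sigma)$, where $\Sigma$ is positive definite. For a positive definite $W$, put $W_{y|z}=W_{yy}-W_{yz}W_{zz}^{-1}W_{zy}$, and let $\sigma_W$ be the vector of square roots of its diagonal entries. Define

$$Q_\tau^W(z)=W_{yz}W_{zz}^{-1}z+\Phi^{-1}(\tau)\,\sigma_W. \tag{2}$$

The coordinates of $Q_\tau^\Sigma(z)$ are the conditional $\tau$-quantiles of the responses. Quantiles on the original scale follow by inverting the transformations. The loss of a prediction rule $\hat Q$ is

$$\mathcal R(\Sigma,\hat Q)=q_0^{-1}\,\mathbb E_z\|\hat Q(z)-Q_\tau^\Sigma(z)\|_2^2,$$

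where $z$ is a new predictor vector.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $W^{-1}\Sigma$. We use two affine invariant matrix losses,

$$\mathrm{KL}(\Sigma,W)=\frac12\sum_j(\lambda_j-1-\log\lambda_j),\qquad \mathrm L(\Sigma,W)=\sum_j(\lambda_j^{1/2}-1)^2.$$

The first is the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,W)$. We call the second the whitening loss, since it is the squared Wasserstein distance between the law of $W^{-1/2}x$ and $N(0,I)$. It penalizes underestimated variances without bound, and charges at most one for each direction in which the variance is overestimated. We have

$$\mathrm L(\Sigma,W)=\min_{O\text{ orthogonal}}\|W^{-1/2}\Sigma^{1/2}-O\|_F^2\le\min\{2\,\mathrm{KL}(\Sigma,W),\ p+\operatorname{tr}(W^{-1}\Sigma)\}. \tag{3}$$

### 2.2 Algebraic covariance models

Let $\Gamma_1(\theta),\dots,\Gamma_N(\theta)$ be symmetric $p\times p$ matrices whose entries are polynomials of degree at most $D$ in $\theta\in\mathbb R^d$, where $d,D\ge1$. The set $\mathcal M$ of all their positive definite values is an *algebraic model of type* $(d,D,N)$. Neither the coefficients nor the parameters are bounded. Throughout,

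$$B=10npdD,\qquad \ell=\log B.$$

Inverses are handled by using the adjugate matrix and one extra scale parameter. Table 1 gives examples.

**Table 1.** Some algebraic models.

| Structure | $d$ | $D$ | $\log N$ |
|---|---|---|---|
| Covariance with at most $s$ nonzeros per row | $sp$ | $1$ | $sp\log p$ |
| Precision with at most $s$ nonzeros per row | $sp+1$ | $p$ | $sp\log p$ |
| Precision with a $k$-banded Cholesky factor | $(k+1)p$ | $2p$ | $0$ |
| $k$ factors plus an $s$-sparse covariance | $(k+s)p$ | $2$ | $sp\log p$ |
| Toeplitz covariance | $p$ | $1$ | $0$ |
| Scalar output of a $k$-state linear system, stable or not | $O(k^2)$ | $O(p)$ | $0$ |

### 2.3 A Monge–Ampère covariance estimator

Let $n$ be even and $\nu=np/2$. Pair the observations into the complex vector

$$\zeta=2^{-1/2}(x_1+\mathrm i x_2,\ \dots,\ x_{n-1}+\mathrm i x_n)\in\mathbb C^\nu.$$

Let $\varphi_\Gamma$ be the density of $\zeta$ when the observations have covariance $\Gamma$. Given finitely many positive definite candidates $\Sigma_j$ and positive weights $\omega_j$ summing to one, put $m=\sum_j\omega_j\varphi_{\Sigma_j}$.

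By Yau's theorem, stated as (A1) in Appendix A, there is a smooth real function

$$\phi(\zeta)=\log(1+|\zeta|^2)+u(\zeta),$$

with $u$ and all its derivatives bounded, whose complex Hessian $H=(\partial^2\phi/\partial\zeta_a\partial\bar\zeta_b)$ is positive definite and satisfies

$$\det H(\zeta)=\frac12\left\{\frac{\pi^\nu}{\nu!}\,m(\zeta)+(1+|\zeta|^2)^{-\nu-1}\right\}. \tag{4}$$

Let $H_{11},\dots,H_{n/2,n/2}$ be the $p\times p$ diagonal blocks of $H$. The estimator is

$$\hat\Sigma=\Big(p\sum_{i=1}^{n/2}\operatorname{Re}H_{ii}(\zeta)\Big)^{-1}. \tag{5}$$

The two requirements on $\phi$ control the two terms of the Kullback–Leibler loss. Logarithmic growth bounds the mean of $\operatorname{tr}(\hat\Sigma^{-1}\Sigma)$ for every $\Sigma$, and (4) bounds the determinant.

## 3 Theoretical properties

The symbols $c$ and $C$ denote positive absolute constants. Estimators may use auxiliary randomization.

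### 3.1 A general oracle inequality

**Theorem 1.** *For every even $n\ge2$ and every positive definite $\Sigma$, the estimator (5) satisfies $\mathbb E\operatorname{tr}(\hat\Sigma^{-1}\Sigma)\le p$ and*

$$\mathbb E\,\mathrm{KL}(\Sigma,\hat\Sigma)\le\frac1n\int\varphi_\Sigma\log\frac{\varphi_\Sigma}{m}+\frac{\log(15np)}{2n}.$$

*In particular,*

$$\mathbb E\,\mathrm{KL}(\Sigma,\hat\Sigma)\le\min_j\left\{\mathrm{KL}(\Sigma,\Sigma_j)+\frac{\log(1/\omega_j)}{n}\right\}+\frac{\log(15np)}{2n}. \tag{6}$$

**Remark 1.** The posterior mean of $\Sigma$ is the Bayes rule for this loss. Hence, under any finitely supported prior, its Bayes risk is at most $\{I+\frac12\log(15np)\}/n$, where $I$ is the mutual information between $\Sigma$ and the sample.

**Remark 2.** No rule that selects one candidate, such as penalized maximum likelihood, satisfies (6) in general. Let $p>4$, let $\eta^{-n}=p/4$, and take $\Sigma_j=I-(1-\eta^2)e_je_j^\top$ for $j\le p$. Each likelihood ratio against $\Sigma=I$ has second moment at most $\eta^{-n}$. By Cauchy–Schwarz, any selector is correct with average probability at most $(\eta^{-n}/p)^{1/2}=1/2$. Its maximal risk is therefore at least $\{(p/4)^{2/n}-2\}/4$, whereas (6) gives $O(\log(np)/n)$.

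Taking the candidates from a net makes the dependence on the eigenvalues logarithmic.

**Corollary 1.** *Let $\mathcal M$ be an algebraic model of type $(d,D,N)$, and let $n\ge2$ and $K\ge1$. There is an estimator such that, for all $\Sigma\in\mathcal M$ with eigenvalues in $[1/K,K]$,*

$$\mathbb E\,\mathrm{KL}(\Sigma,\hat\Sigma)\le\delta:=C\,\frac{d\log(KB)+\log N}{n}.$$

*For any ordering of the variables, form the plug-in prediction interval for each variable given its predecessors. The expected absolute error in conditional coverage, averaged over the variables, is at most $\{\delta/(2p)\}^{1/2}$.*

### 3.2 Algebraic models without eigenvalue conditions

Under Kullback–Leibler loss, some dependence on $K$ is unavoidable.

**Proposition 1.** *If $p\ge2n+3$, the minimax Kullback–Leibler risk over positive definite matrices with $\Sigma_{jk}=0$ for $|j-k|>2$ is infinite.*

The obstruction is a single direction with tiny variance that the sample cannot locate. The whitening loss charges such a direction only one unit, and under this loss the dependence on $K$ disappears.

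**Theorem 2.** *Let $\mathcal M$ be any algebraic model of type $(d,D,N)$, and let $n\ge C\ell$. There is a positive definite estimator $\hat W$ such that*

$$\sup_{\Sigma\in\mathcal M}\mathbb E\,\mathrm L(\Sigma,\hat W)\le C\,\frac{d\ell^2+\log N}{n}.$$

For example, every $s$-sparse covariance matrix can be whitened with vanishing loss per coordinate once $n\gg s\log^2(np)$. The next result turns whitening into prediction.

**Corollary 2.** *In Theorem 2, suppose also that $\lambda_{\max}(\Sigma)\le\Lambda$ for a known $\Lambda$. Obtain $\tilde W$ by truncating the eigenvalues of $\hat W$ at $4\Lambda$. Then*

$$\mathbb E\max\ q_0\,\mathcal R(\Sigma,Q_\tau^{\tilde W})\le C\{1+\Phi^{-1}(\tau)^2\}\,\Lambda\,\frac{d\ell^2+\log N}{n},$$

*where the maximum is over all divisions of the variables into predictors and responses.*

### 3.3 Sparse correlation matrices

Let $\mathcal S(s)$ consist of all positive definite correlation matrices with at most $s$ nonzero entries per row. Here $\lambda_{\max}(\Sigma)\le s$ holds automatically.

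**Theorem 3.** *Let $4\le s\le p$, $p_0\ge3q_0$ and $0<\tau<1$. Put*

$$r_n=\min\left\{1,\ \frac{p_0}{n},\ \frac{s^2p_0}{nq_0}\right\}.$$

*Then, with the infimum taken over all prediction rules,*

$$c\,r_n\le\inf_{\hat Q}\sup_{\Sigma\in\mathcal S(s)}\mathbb E\,\mathcal R(\Sigma,\hat Q)\le C\{1+\Phi^{-1}(\tau)^2\}\,r_n\log^2(np).$$

**Remark 3.** With one response, consistency requires $n\gg p_0$ even when $s=4$. Sparsity then offers no improvement in rate over least squares. When $q_0\asymp p_0$, the risk is at most of order $s^2\log^2(np)/n$. Up to logarithmic factors, this is the bound $s^2\log p/n$ that thresholding gives under (1). For fixed $s$, the sample size needed between these extremes is $p_0/q_0$, again up to logarithms.

## Appendix A: Results used in the proofs

**(A1)** (Yau 1978.) Let $\omega$ be the Fubini–Study form on $\mathbb{CP}^\nu$. If $F$ is smooth and positive and $\int F\omega^\nu=\int\omega^\nu$, then there is a smooth real $u$ such that $\omega+\mathrm i\partial\bar\partial u>0$ and $(\omega+\mathrm i\partial\bar\partial u)^\nu=F\omega^\nu$.

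On the chart $\mathbb C^\nu$, the form $\omega$ has potential $\log(1+|\zeta|^2)$. The determinant of its complex Hessian is $(1+|\zeta|^2)^{-\nu-1}$, with integral $\pi^\nu/\nu!$. To obtain (4), take

$$F=\frac12+\frac{\pi^\nu}{2\,\nu!}(1+|\zeta|^2)^{\nu+1}m(\zeta).$$

The second term is a Schwartz function, so it extends smoothly by zero to the hyperplane at infinity. All derivatives of $u$ on the chart are bounded because the translation vector fields extend smoothly to $\mathbb{CP}^\nu$.

**(A2)** (Warren 1968, Pollack & Roy 1993.) A family of $k$ real polynomials of degree at most $D'$ on $\mathbb R^d$ takes at most $(CkD')^d$ sign patterns in $\{-1,0,1\}^k$.

**(A3)** (Renegar 1992, Theorem 1.2.) Consider a first-order formula over the reals with one free variable and three quantifier blocks, each containing at most $v$ variables. Suppose it involves $k$ polynomials of degree at most $D'$, with arbitrary real coefficients. It is equivalent to a quantifier-free formula whose polynomials have number and degree at most $(2kD')^{Cv^3}$. Hence it defines a union of at most $(2kD')^{Cv^3}$ points and intervals, after increasing $C$.

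**(A4)** (Bochnak et al. 1998.) A semialgebraic map on a subset of Euclidean space is continuously differentiable on an open set that contains Lebesgue almost every point of its domain.

## Appendix B: Technical proofs

### Proof of Theorem 1

Put $\psi(t)=\mathbb E\,\phi(\sqrt t\,\zeta)$. Since $H$ is positive definite, the function $a\mapsto\mathbb E\,\phi(a\zeta)$ is subharmonic on $\mathbb C$. It is radial because multiplication by a unit complex number preserves the law of $\zeta$. Thus $\psi$ is a convex function of $\log t$.

Moreover, $\psi(t)-\log t$ is bounded above for $t\ge1$. The slope of this convex function therefore never exceeds one, so $\psi'(1)\le1$. Gaussian integration by parts is valid because the derivatives of $\phi$ are bounded, and it gives

$$\psi'(1)=\mathbb E\operatorname{tr}\{(I_{n/2}\otimes\Sigma)H(\zeta)\}=p^{-1}\,\mathbb E\operatorname{tr}(\hat\Sigma^{-1}\Sigma).$$

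This proves the trace bound.

Next, $\hat\Sigma^{-1}$ is the average of the $n$ Hermitian matrices $\nu H_{ii}$ and $\nu\bar H_{ii}$. Concavity of $\log\det$, Fischer's inequality and (4) give

$$\frac n2\log\det\hat\Sigma^{-1}\ge\sum_i\log\det(\nu H_{ii})\ge\log\det(\nu H)\ge\log\frac{\nu^\nu\pi^\nu m(\zeta)}{2\,\nu!}.$$

Write $\rho=\int\varphi_\Sigma\log(\varphi_\Sigma/m)$. The formula for the complex normal density yields

$$\mathbb E\log\{\pi^\nu m(\zeta)\}=-\frac n2\log\det\Sigma-\nu-\rho.$$

Using $\nu!\le e\,\nu^{\nu+1/2}e^{-\nu}$, we obtain

$$-\frac n2\,\mathbb E\log\det(\hat\Sigma^{-1}\Sigma)\le\rho+\log\frac{2\,\nu!\,e^\nu}{\nu^\nu}\le\rho+\frac12\log(15np).$$

Together with the trace bound, this proves the first risk bound. Inequality (6) follows from $m\ge\omega_j\varphi_{\Sigma_j}$. ∎

### Proof of Corollary 1

We need a covering bound that does not involve the size of the parameters.

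**Lemma 1.** *Let $\mathcal A$ be a set of $p\times p$ matrices with entries in $[-1,1]$. Suppose it lies in the union of the images of $N$ maps $P(\theta)/q(\theta)$, where $q$ and the entries of $P$ are polynomials of degree at most $D'$ on $\mathbb R^d$. For $0<\epsilon\le1$, the set $\mathcal A$ contains an entrywise $\epsilon$-net of size at most $N(CD'p^2/\epsilon)^d$.*

*Proof.* The grid cell of side $\epsilon$ containing $P(\theta)/q(\theta)$ is determined by the signs of $q$ and of $P_{jk}-tq$, where $t$ ranges over $O(1/\epsilon)$ grid points. Apply (A2) and keep one member of $\mathcal A$ from each occupied cell. ∎

We also use the elementary bound

$$\mathrm{KL}(\Sigma,\Gamma)\le\|\Gamma^{-1/2}(\Sigma-\Gamma)\Gamma^{-1/2}\|_F^2\quad\text{when the right side is at most }1/4. \tag{7}$$

Apply Lemma 1 with $\epsilon=(KB)^{-2}$ to the matrices $\Gamma/K$, where $\Gamma\in\mathcal M$ has eigenvalues in $[1/K,K]$. By (7), one of the resulting candidates has divergence at most $B^{-2}$ from $\Sigma$. Now use (6) with uniform weights, discarding one observation if $n$ is odd.

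By the chain rule, the expected divergences of the $p$ successive conditional laws sum to $\mathrm{KL}(\Sigma,\hat\Sigma)$. Pinsker's and Jensen's inequalities give the coverage bound. ∎

### Proof of Theorem 2

If $\log N>np$, any estimator from Theorem 1 suffices, because its whitening risk is at most $2p$ by (3). We therefore assume $\log N\le np$.

For positive definite $U$ and $V$, let $\iota(U,V)$ be the number of positive eigenvalues of $U-V$. Equivalently, it counts the eigenvalues of $V^{-1}U$ above one. It is nondecreasing in $U$ and nonincreasing in $V$, and

$$\iota(U,V)=\iota(V^{-1},U^{-1}),\qquad \iota(U,W)\le\iota(U,V)+\iota(V,W).$$

We first find a matrix that dominates $\Sigma$ and, outside a few directions, exceeds it by a factor depending only on $B$. We then reduce that factor by repeated use of Theorem 1.

**Lemma 2.** *From $n_0=\lfloor n/3\rfloor$ observations one can construct a positive definite $W$ such that, for every $\Sigma\in\mathcal M$, with probability at least $1-4B^{-2}$,*

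$$\Sigma\preceq W,\qquad \iota\big(W,\exp(B^C)\,\Sigma\big)\le C(d\ell+\log N)/n.$$

*Proof.* Let $X$ be the $n_0\times p$ data matrix and put $R=B^3$. Call $\Gamma\in\mathcal M$ *feasible* if $\operatorname{tr}(X\Gamma^{-1}X^\top)\le R$. Define

$$\chi(\Gamma,\Gamma')=\operatorname{tr}\{\Gamma(\Gamma+R\Gamma')^{-1}\},\qquad r=C_1(d\ell+\log N)/n,$$

where $C_1$ is a large absolute constant. Call a feasible $\Gamma$ *minimal* if $\chi(\Gamma,\Gamma')\le r$ for every feasible $\Gamma'$.

*Step 1: the truth is minimal.* Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. By Markov's inequality, $\|G\|_F^2\le R$ with probability at least $1-B^{-2}$. On this event $\Sigma$ is feasible.

For $\Gamma\in\mathcal M$, let $S_\Gamma=\Sigma^{1/2}(\Sigma+R\Gamma)^{-1}\Sigma^{1/2}$. Then $0\preceq S_\Gamma\preceq I$ and $\operatorname{tr}S_\Gamma=\chi(\Sigma,\Gamma)$. By Lemma 1 with $D'=pD$, these matrices have an entrywise $B^{-4}$-net of log-cardinality at most $Cd\ell+\log N$.

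If $\Gamma$ is feasible, then $\operatorname{tr}(GS_\Gamma G^\top)\le1$. On the event above, its net approximation $S$ satisfies $\operatorname{tr}(GSG^\top)\le2$ and $|\operatorname{tr}S-\operatorname{tr}S_\Gamma|\le1/n$. For each fixed $S$ in the net,

$$\Pr\{\operatorname{tr}(GSG^\top)\le2\}\le e\,\det(I+S)^{-n_0/2}\le\exp(1-n_0\operatorname{tr}S/4).$$

A union bound over the net points with $\operatorname{tr}S>r-1/n$ shows that $\Sigma$ is minimal with probability at least $1-2B^{-2}$. In that case every minimal $\hat\Gamma$ has $\chi(\hat\Gamma,\Sigma)\le r$, and hence

$$\iota(\hat\Gamma,R\Sigma)\le2r. \tag{8}$$

*Step 2: a selection with limited oscillation.* Represent a member of $\mathcal M$ by a tuple $v=(k,\theta,\Gamma,A)$. Here $k\in\{1,\dots,N\}$, $\Gamma=\Gamma_k(\theta)$, and $A$ is lower triangular with nonnegative diagonal and $A\Gamma A^\top=I$. The matrix $A=A_k(\theta)$ is unique, and it is smooth in $\theta$ wherever $\Gamma_k(\theta)$ is positive definite.

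Given $X$, the tuples representing minimal matrices form a closed set. When this set is nonempty, select its element of least Euclidean norm, breaking ties lexicographically. Write $\prec$ for this order, and $\hat\Gamma$ for the selected matrix. The selection is a semialgebraic function of $X$. By (A4), it is continuously differentiable on an open set $\mathcal U$ containing almost all of its domain. The index $k$ is locally constant on $\mathcal U$.

Put $Y(X)=XA^\top$ for the selected $A$. Feasibility gives $\|Y(X)\|_F^2\le R$. Fix two matrices $X,V$, and set $X_\alpha=X\cos\alpha+V\sin\alpha$ for $|\alpha|<\pi$. The equation $Y_{ij}(X_\alpha)=b$ holds exactly when there is a tuple $v$, feasible for $X_\alpha$, such that

- $(X_\alpha A^\top)_{ij}=b$;
- $\chi(\Gamma,\Gamma')\le r$ for every feasible $v'$;
- for every feasible $v''\prec v$, some feasible $v'''$ has $\chi(\Gamma'',\Gamma''')>r$.

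Treat $k$ as a real variable, take $\tan(\alpha/2)$ as the free variable, and clear the positive denominators. The resulting formula has quantifier pattern $\exists\forall\exists$, with $O(d+p^2)$ variables per block. It involves $O(Np^2+d)$ polynomials of degree $O(D+p)$. By (A3), its solution set has at most $M=\exp(B^C)$ components, whatever $X$, $V$ and $b$ may be.

Only countably many level sets can contain an interval. For all other $b$, the level set therefore has at most $M$ points. The one-dimensional area formula gives

$$\int_{-\pi}^{\pi}\mathbf 1_{\mathcal U}(X_\alpha)\Big|\frac{d}{d\alpha}Y_{ij}(X_\alpha)\Big|\,d\alpha\le2\sqrt R\,M.$$

Now let $V$ be an independent copy of $X$. As in the rotation argument of Maurey and Pisier (Pisier 1986), the pair $(X_\alpha,dX_\alpha/d\alpha)$ has the law of $(X,V)$ for every $\alpha$. Taking expectations and summing over entries yields

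$$\mathbb E\{\mathbf 1_{\mathcal U}(X)\,\|\partial_VY(X)\|_F\}\le n_0p\sqrt R\,M/\pi, \tag{9}$$

where $\partial_V$ denotes the directional derivative.

*Step 3: removing the tangent directions.* For $X\in\mathcal U$, let $\mathcal T$ be the span of the $d$ matrices $X(\partial A_k/\partial\theta_a)^\top$, evaluated at the selected parameter. The chain rule gives $\partial_VY(X)-VA^\top\in\mathcal T$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{n_0\times p}$ onto $\mathcal T^\perp$. Let $\bar\Pi$ be the average of its $n_0$ diagonal blocks of size $p\times p$, one for each row. Then

$$0\preceq\bar\Pi\preceq I,\qquad \operatorname{tr}(I-\bar\Pi)\le d/n_0,\qquad \|\Pi(VA^\top)\|_F\le\|\partial_VY(X)\|_F.$$

Set $\Omega=A^\top\bar\Pi A$ on $\mathcal U$, and $\Omega=0$ elsewhere. Given $X\in\mathcal U$, the vector $\Pi(VA^\top)$ is centered Gaussian with mean squared norm $n_0\operatorname{tr}(\Omega\Sigma)$. Every centered Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|\ge\{(2/\pi)\mathbb E\|\xi\|^2\}^{1/2}$. Thus (9) gives

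$$\mathbb E\big[\{\operatorname{tr}(\Omega\Sigma)\}^{1/2}\big]\le B^3M,$$

and $\operatorname{tr}(\Omega\Sigma)\le B^{10}M^2$ with probability at least $1-B^{-2}$.

Projecting one observation onto a leading eigenvector of $\Sigma$ shows that $\operatorname{tr}\Sigma\le B^5\|X\|_F^2$ with probability at least $1-B^{-2}$. Put

$$M_1=2B^{10}M^2,\qquad W=M_1\big(\Omega+\|X\|_F^{-2}I\big)^{-1}.$$

On the last two events, $\operatorname{tr}(W^{-1}\Sigma)\le1$, so $\Sigma\preceq W$.

Finally, at most $2d/n_0$ eigenvalues of $\bar\Pi$ are below $1/2$. Since $\hat\Gamma^{-1}=A^\top A$, it follows that $\iota(W,2M_1\hat\Gamma)\le2d/n_0$ on $\mathcal U$. On the event of Step 1, $X\in\mathcal U$ almost surely, and (8) gives $\iota(W,2M_1R\,\Sigma)\le2d/n_0+2r$. ∎

**Lemma 3.** *Fix a positive definite $W$, a number $K\ge B$, and an even integer $n_1$ with $2\le n_1\le n$. Write $\Sigma'=\Sigma+K^{-2}W$. There is an estimator $W'$ based on $n_1$ observations such that $\mathbb E\operatorname{tr}(W'^{-1}\Sigma')\le p$ for every $\Sigma$, and*

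$$\mathbb E\,\mathrm{KL}(\Sigma',W')\le C(d\log K+\log N)/n_1\quad\text{whenever }\Sigma\in\mathcal M,\ \Sigma\preceq W.$$

*Proof.* A linear change of coordinates preserves the type of the model, so assume $W=I$. Add independent $N(0,K^{-2}I)$ noise to the observations. Use Lemma 1 to choose an entrywise $K^{-4}$-net of $\{\Gamma\in\mathcal M:\Gamma\preceq I\}$, or take the single matrix $I$ if this set is empty. Apply Theorem 1 with uniform weights to the candidates $\Gamma+K^{-2}I$. If $\Sigma\in\mathcal M$ and $\Sigma\preceq I$, then by (7) one candidate has divergence at most $p^2K^{-4}\le1/n_1$ from $\Sigma'$. ∎

We now complete the proof of Theorem 2. Let $W_0$ be a matrix with rational entries between $W$ and $2W$, where $W$ comes from Lemma 2. Restricting to rational matrices ensures that the subsequent choices are measurable. Put

$$K_t=B^{16\cdot2^{T-t}},\qquad 0\le t\le T.$$

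Choose $T=\lceil C\ell\rceil$ so that $K_0$ is at least twice the factor $\exp(B^C)$ in Lemma 2. From the remaining observations take $T$ batches of even size at least $n/(6T)$, and a final batch of even size at least $n/6$.

For $t<T$, apply Lemma 3 to $(W_t,K_t)$ with a new batch. Call the output $W_t'$ and the target $\Sigma_t'=\Sigma+K_t^{-2}W_t$. Let $W_{t+1}$ be a rational matrix between $B^3W_t'$ and $2B^3W_t'$. By the trace bound and Markov's inequality, $\Sigma\preceq W_{t+1}$ with conditional probability at least $1-B^{-2}$.

Write $\iota_t=\iota(W_t,K_t\Sigma)$. Each eigenvalue of $W_t'^{-1}\Sigma_t'$ below $K_t^{-1/4}$ contributes at least $(\log K_t)/16$ to the divergence. Therefore

$$\iota(W_t',K_t^{1/4}\Sigma_t')\le\frac{16\,\mathrm{KL}(\Sigma_t',W_t')}{\log K_t}.$$

We also have $\iota(\Sigma_t',2\Sigma)\le\iota_t$ and $4B^3K_t^{1/4}\le K_t^{1/2}=K_{t+1}$. Hence

$$\iota_{t+1}\le\iota_t+\frac{16\,\mathrm{KL}(\Sigma_t',W_t')}{\log K_t}. \tag{10}$$

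Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds and $\Sigma\preceq W_t$ for all $t\le T$. Then $\Pr(\mathcal E^c)\le(T+4)B^{-2}$. Sum (10), and bound each term by Lemma 3 conditionally on the earlier batches, using $\mathbf 1_{\mathcal E}\le\mathbf 1\{\Sigma\preceq W_t\}$. Since $\sum_t1/\log K_t\le1/\ell$, we get

$$\mathbb E(\iota_T\mathbf 1_{\mathcal E})\le C\frac{d\ell+\log N}{n}+\frac{CT}{n}\Big(dT+\frac{\log N}{\ell}\Big)\le C\frac{d\ell^2+\log N}{n}. \tag{11}$$

Apply Lemma 3 once more, to $(W_T,K_T)$ with the final batch, and call the output $\hat W$. Write $\Sigma'=\Sigma+K_T^{-2}W_T$. In the factorization

$$\hat W^{-1/2}\Sigma^{1/2}=(\hat W^{-1/2}\Sigma'^{1/2})(\Sigma'^{-1/2}\Sigma^{1/2}),$$

the second factor is a contraction. Approximating each factor by an orthogonal matrix and using (3), we obtain

$$\mathrm L(\Sigma,\hat W)\le2\,\mathrm L(\Sigma',\hat W)+2\,\mathrm L(\Sigma,\Sigma')\le4\,\mathrm{KL}(\Sigma',\hat W)+2\iota_T+2pK_T^{-2}.$$

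The last step holds because the eigenvalues of $\Sigma'^{-1}\Sigma$ lie in $(0,1]$, and all but $\iota_T$ of them are at least $1/(1+K_T^{-1})$.

On $\mathcal E$, Lemma 3 and (11) give the required bound. On $\mathcal E^c$, the conditional expected loss given the earlier batches is at most $2p$, by (3) and the trace bound. This contributes at most $2p(T+4)B^{-2}\le C/n$. ∎

### Proof of Corollary 2

We first show that truncation increases the whitening loss by a factor of at most nine. Work in an eigenbasis of $\hat W$, and keep the minimizing $O$ in (3). Each row of $\hat W^{-1/2}\Sigma^{1/2}$ affected by truncation has norm at most $1/2$, both before and after. Its squared distance from the corresponding row of $O$ thus stays in $[1/4,9/4]$.

It remains to prove that, for every positive definite $W$ and every division of the variables,

$$q_0\,\mathcal R(\Sigma,Q_\tau^W)\le2\{1+\Phi^{-1}(\tau)^2\}\,\lambda_{\max}(W)\,\mathrm L(\Sigma,W). \tag{12}$$

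Put $\beta_W=W_{yz}W_{zz}^{-1}$, $S_W=W_{y|z}^{1/2}$ and

$$F_W=\begin{pmatrix}W_{zz}^{1/2}&0\\ \beta_WW_{zz}^{1/2}&S_W\end{pmatrix},\qquad G=F_W^{-1}F_\Sigma.$$

Then $G_{zy}=0$, $G_{yz}=S_W^{-1}(\beta_\Sigma-\beta_W)\Sigma_{zz}^{1/2}$ and $G_{yy}=S_W^{-1}S_\Sigma$. Since $F_WF_W^\top=W$, the singular values of $G$ are the numbers $\lambda_j^{1/2}$. Hence $G=O+E$, with $O$ orthogonal and $\|E\|_F^2=\mathrm L(\Sigma,W)$.

Orthogonality gives

$$\|O_{yz}\|_F^2=q_0-\|O_{yy}\|_F^2=\|O_{zy}\|_F^2=\|E_{zy}\|_F^2.$$

It follows that $\|G_{yz}\|_F^2\le2\,\mathrm L(\Sigma,W)$. The singular values $a$ of $O_{yy}$ lie in $[0,1]$ and satisfy $(1-a)^2\le1-a^2$. So some orthogonal $O'$ has $\|O_{yy}-O'\|_F\le\|E_{zy}\|_F$, and $\|G_{yy}-O'\|_F^2\le2\,\mathrm L(\Sigma,W)$.

The row norms of $S_WG_{yy}$ and $S_WO'$ are the entries of $\sigma_\Sigma$ and $\sigma_W$, respectively. Therefore

$$q_0\,\mathcal R(\Sigma,Q_\tau^W)\le\|S_WG_{yz}\|_F^2+\Phi^{-1}(\tau)^2\|S_W(G_{yy}-O')\|_F^2.$$

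Since $\|S_W\|^2\le\lambda_{\max}(W)$, this proves (12). Now apply Theorem 2. ∎

### Proof of Theorem 3

*Upper bound.* The zero rule has risk at most $1+\Phi^{-1}(\tau)^2$. If $n\ge2p_0+2$, least squares with the residual standard deviation has risk at most $C\{1+\Phi^{-1}(\tau)^2\}p_0/n$. If $n\ge C\log(np)$, Corollary 2 with $\Lambda=s$, $d=sp$ and $\log N=sp\log p$ gives the third bound. When either sample size condition fails, the zero rule already attains the corresponding bound.

*Lower bound: construction.* Put

$$k=\min\{\lfloor(s-2)/2\rfloor,\lfloor\sqrt{q_0}\rfloor\},\quad J=\Big\lfloor\frac{kp_0}{3q_0}\Big\rfloor,\quad \eta=J^{-1/2},\quad a^2=\frac1{\max(12n,Jk)}.$$

Let $w_1,\dots,w_J\in\mathbb R^k$ be standard normal vectors. Let $u_j,\epsilon_j,\epsilon'_{jl}$ and $\xi_{tj}$, for $1\le j,l\le k$ and $0\le t<J$, be standard normal variables. All are independent, and we set $\xi_{Jj}=0$. For coefficient vectors $b_{tj}\in\{-a,a\}^k$, define

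$$z_{0j}=\xi_{0j}-\eta u_j,\qquad z_{tj}=\xi_{tj}-\xi_{t-1,j}+\eta\,b_{tj}^\top w_t\quad(1\le t\le J),$$

$$y_{jl}=(u_j+\epsilon_j+\epsilon'_{jl})/\sqrt3.$$

The $w$'s and $z$'s are $(2J+1)k$ predictors, and the $y$'s are $k^2$ responses. Their covariance matrix is positive definite, with at most $2k+2\le s$ nonzero entries per row. Its diagonal does not depend on $b$, so a known rescaling makes it a correlation matrix.

Take $\lfloor q_0/k^2\rfloor$ independent blocks of this form, each with its own coefficients, and pad with independent variables. This gives a subfamily of $\mathcal S(s)$ whose blocks contain at least half the responses.

Summing over $t$ shows that

$$u_j=\sum_{t=1}^Jb_{tj}^\top w_t-\eta^{-1}\sum_{t=0}^Jz_{tj}.$$

Thus $u_j$ is a function of the predictors, and the conditional quantile of $y_{jl}$ is $u_j/\sqrt3+\sqrt{2/3}\,\Phi^{-1}(\tau)$.

*Comparing two parameters.* Suppose $b$ and $b'$ differ only in the coefficients attached to one index $j$ of one block. Put $\delta_t=(b'_{tj}-b_{tj})^\top w_t$ and $\delta=\sum_t\delta_t$. At a given predictor value, the two conditional quantiles of $y_{jl}$ differ by $\delta/\sqrt3$.

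Given $w$, the change from $b$ to $b'$ is reproduced by shifting $u_j$ by $-\delta$, $\epsilon_j$ by $\delta$, and each $\xi_{tj}$ by $-\eta\sum_{t'>t}\delta_{t'}$. The length $\Delta$ of this shift satisfies

$$\mathbb E\Delta^2\le(2+J\eta^2)\|b-b'\|^2=3\|b-b'\|^2\le12.$$

In particular, the divergence between the two laws is at most $3\|b-b'\|^2/2$ per observation.

The event $\Delta^2\le24$ has probability at least $1/2$, and the event $|\delta|\ge\|b-b'\|/2$ has probability above $0.6$. On their intersection, the two conditional laws of the predictors given $w$ have overlap at least $2\Phi(-\sqrt6)$. Consequently, for any function of the predictors, the sum of its mean squared errors for this quantile under $b$ and under $b'$ is at least

$$c\|b-b'\|^2. \tag{13}$$

*Averaging.* Give all signs independent uniform priors, and fix one index $j$ in one block. Draw $b'$ from the posterior given the training sample and the coefficients attached to all other indices. Then $b$ and $b'$ are exchangeable given the training sample.

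Flipping one sign changes the law of the sample by a divergence of at most $6na^2\le1/2$, and hence by at most $1/2$ in total variation. Each of the $Jk$ resampled signs is therefore wrong with probability at least $1/4$. It follows that $\mathbb E\|b-b'\|^2\ge Jka^2$.

By (13) and exchangeability, the Bayes risk for each response in a block is at least $c\min(1,Jk/n)$. Finally, $Jk\ge k^2p_0/(6q_0)$ and $k^2\ge c\min(s^2,q_0)$. Averaging over the responses gives the lower bound $c\,r_n$. ∎

### Proof of Proposition 1

Use the predictors of one block above, with $k=1$, $J=n+1$ and $\eta=1$. Replace $u$ by $\gamma u$, where $\gamma>0$, and give $b$ the prior $N(0,I_J)$. In the order $z_0,w_1,z_1,\dots,w_J,z_J$, the covariance matrix has bandwidth two. Pad it with independent variables.

The variable $v=\sum_tz_t$ equals $b^\top w-\gamma u$. Let $\hat b$ be the coefficient of the regression of $v$ on $w$ under an estimate $W$. Apply the chain rule and minimize over the fitted residual variance to obtain

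$$\mathrm{KL}(\Sigma,W)\ge\frac12\log\big(1+\|\hat b-b\|^2/\gamma^2\big).$$

Reveal the $n$ values of $u$ to the statistician. The experiment then does not depend on $\gamma$. Given the $w$'s, it consists of $n$ exact linear measurements of $b$, together with linear measurements having nonsingular Gaussian noise. Since $J>n$, the posterior is almost surely Gaussian with positive variance in some direction.

There is therefore a $c'>0$, independent of $\gamma$ and of the estimator, such that $\Pr(\|\hat b-b\|\ge c')\ge1/2$. Letting $\gamma\to0$ completes the proof. ∎
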